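\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{\bf Guaranteed Forecasting Gains under Time-Reversibility and an Extremal Property of Multivariate Fractional Brownian Motion}
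\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-reversible multivariate fractional Brownian motion (mfBm) with correlated components and unequal Hurst exponents can be forecast better jointly than component-wise. We determine how much of this gain survives when the cross-covariances are unknown, apart from stationarity, reversibility and a contemporaneous correlation. For fBm marginals, a continuous record and an exponentially weighted target, the answer is exact in every dimension. Given the correlations of the univariate forecast errors, a nondegenerate mfBm has the largest generalized error variance, and its forecast has the same Mahalanobis risk under every reversible model. For two discretely observed series with correlation $\rho$, the relative one-step gains sum to at least $\gamma\rho^2$. We find the best $\gamma$ for every finite window and, under mild spectral conditions, for the infinite past. For rough fractional noises with $H_1>H_2$ and small $\rho$, the second series alone is guaranteed nothing, and the first is guaranteed a gain of exact order $|\rho|^{1/(H_1-H_2)}$. For close Hurst exponents, we obtain the leading term of the guaranteed gain in any dimension. With $d$ equicorrelated series it is the whole mfBm gain if $d=2$, and a fraction of order $1/d$ if $d$ is large.
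\end{abstract}

\section{Introduction}\label{sec:1}

Fractional Brownian motion (fBm) with a small Hurst exponent has become a standard description of log realized volatility \citep{GJR}. Since volatilities are also correlated across assets, \citet{BYZ}, henceforth BYZ, forecast them with the time-reversible multivariate fBm (mfBm) of \citet{ACLP}. Their central finding is that joint forecasts improve on univariate ones when the components are correlated \emph{and} their Hurst exponents differ. They derive the gain for forecasts from one observation, prove that equal exponents give no gain for any window, and study longer windows numerically and empirically.

The mfBm makes a strong assumption about cross-dependence. Once the marginals are fixed, one number determines the cross-covariance of two components at all lags. Time-reversibility, which is the property that BYZ test, says only that this cross-covariance is an even function of the lag. This suggests the following question.
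\begin{equation}\label{G}
\parbox{0.85\textwidth}{If we know only the marginal autocorrelations, the contemporaneous correlations, and that the system is time-reversible, how large a forecasting gain can be guaranteed?}\tag{\textbf{G}}
\end{equation}
A sharp answer is a lower bound on the gain in every reversible model. It is also a limit on improvement, because no forecast based on this information can promise more.

Our first answer to \eqref{G} is exact. Suppose that $d$ fBms with jointly stationary increments are observed continuously, and that an exponentially weighted average of their future is to be forecast. Fix the correlation matrix of the univariate forecast errors, and assume that the mfBm matching it is nondegenerate. Theorem~\ref{th:cont} shows that this mfBm is the least predictable reversible model, as measured by the determinant of the error covariance. Moreover, the mfBm forecast has the same Mahalanobis risk under all these models. It is therefore minimax, and under this loss it delivers its full gain however badly the cross-covariances are misspecified.

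We then turn to discrete observations and the mean squared forecast error (MSFE). For two reversible series with correlation $\rho$, the relative one-step gains satisfy $g_1+g_2\ge\gamma\rho^2$, where $\gamma$ depends only on the marginals. We find the best constant for the infinite past under mild spectral conditions (Theorem~\ref{th:two}), and for every finite window without them (Proposition~\ref{pr:window}). The marginals need not be fractional. For rough fractional marginals and small $\rho$, the guarantee for each series separately is much weaker than that for the sum (Theorem~\ref{th:who}).

Finally, we consider $d$ fractional noises with close Hurst exponents, as in the estimates of BYZ. Theorem~\ref{th:local} gives the leading term of the guaranteed gain, summed over horizons $1,\dots,h$, for any positive definite quadratic loss. To this order, the mfBm remains least favourable under Mahalanobis loss, and under summed MSFE if $d=2$. For summed MSFE in a large equicorrelated panel, most of its gain depends on its particular cross-covariances.

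Several ideas that we use are classical. \citet{Sims} characterizes the absence of Granger causality by a one-sided regression filter. Under reversibility that filter is also symmetric, which suggests the qualitative form of our bounds. Studying causality through the univariate innovations goes back to \citet{PH}, and the determinant criterion is discussed by \citet{BBS}. The absence of gains under proportional covariances is known in geostatistics as autokrigeability \citep{Wack}. Least favourable spectra are the basic tool of robust prediction \citep{Hosoya,VP}, and our constant-risk argument is modelled on the proof of Burg's maximum entropy theorem by \citet{CC}.

The closest work on reversibility is qualitative. \citet{Winkler} discuss how mixtures of independent signals, whose covariances are reversible, can display Granger causality. \citet{Bhandari} exhibits a reversible pair with unequal persistence in which the two directions of predictability differ. Couplings of fBms with no gain in either direction, which need not be reversible, are studied in adapted optimal transport \citep{JL}. We are not aware of an earlier sharp lower bound on the gain under reversibility, or of the extremal property of mfBm.

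Section~\ref{sec:2} sets out the model. Sections~\ref{sec:3} and~\ref{sec:4} treat continuous and discrete observations, Section~\ref{sec:5} evaluates the formulas, and Section~\ref{sec:6} concludes. The proofs are in the Appendix. For functions of $\lambda\in[-\pi,\pi]$ we write $z=e^{-\ii\lambda}$, $\av{u}=(2\pi)^{-1}\int u\,d\lambda$, $\|u\|^2=\av{|u|^2}$ and $\hat u_k=\av{u\bar z^k}$. We put $u_+=\sum_{k\ge1}\hat u_kz^k$ and $u_-=\sum_{k\le-1}\hat u_kz^k$. The lag operator is $L$, and $\asymp$ means equality up to factors bounded away from zero and infinity.

\section{Model and Cross-Correlation Structure}\label{sec:2}

Let $f_1,\dots,f_d$ be spectral densities with integrable logarithms. A \emph{coupling} is a real, centred, weakly stationary sequence $X_t=(X^1_t,\dots,X^d_t)^\top$ whose $j$th component has spectral density $f_j$. It has a spectral density matrix $F$, normalized by $\hat F_k=\E[X_kX_0^\top]$, and a coherency matrix $P$ with entries $P_{jk}=F_{jk}/\sqrt{f_jf_k}$.

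The coupling is \emph{reversible} if every $\hat F_k$ is symmetric. Equivalently, $P$ is real, and hence even. Every even measurable function with values in the real correlation matrices is the coherency of a reversible Gaussian coupling. Forecasts are linear unless stated otherwise, which is no restriction for Gaussian couplings.

Let $a_j=\sum_{k\ge0}a_{j,k}z^k$ be the outer factor of $f_j$ with $a_{j,0}>0$. Thus
\[
a_j=\sqrt{f_j}\,e^{\ii\theta_j},\qquad \theta_j=\im(\log f_j)_+ ,
\]
and the phase $\theta_j$ is odd. The Wold representation is $X^j=a_j(L)\eps^j$, where $\eps^j$ is white noise of unit variance with the same past as $X^j$. The vector $\eps$ has spectral density $C$, given by
\begin{equation}\label{C}
C_{jk}=\frac{F_{jk}}{a_j\bar a_k}=P_{jk}\,e^{-\ii(\theta_j-\theta_k)} .
\end{equation}

We \emph{standardize} every forecast error by dividing it by the root MSFE of the optimal univariate forecast. The standardized univariate errors for $X_0$ then form the vector $\eps_0$, with correlation matrix $S=\av{C}$. Let $\Sigma$ be the covariance matrix of the standardized errors of the optimal forecast from the joint past $(X_t)_{t<0}$. The \emph{gain} of component $j$ is its relative MSFE reduction,
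\[
g_j=1-\Sigma_{jj}.
\]
All gains vanish exactly when $C$ is constant. By \eqref{C}, reversibility fixes the argument of $C_{jk}$ modulo $\pi$ in terms of the marginals, and this usually prevents $C$ from being constant. Two examples show the limits of this mechanism.

\begin{example}[Reversibility is needed]\label{ex:1}
Let $\eps$ be vector white noise with any correlation matrix $S$. The resulting coupling has no gain, whatever the marginals, and $\cov(X^j_0,X^k_0)=S_{jk}\sum_l a_{j,l}a_{k,l}$. This is the discrete analogue of the causal mfBm in \citet{ACLP}.
\end{example}

\begin{example}[A reversible pair without gain]\label{ex:2}
In Example~\ref{ex:1}, take $a_1=(1-z)^2/\sqrt6$, $a_2=(1+z)^2/\sqrt6$ and $S_{12}=s$. Then $F_{12}=-\frac23 s\sin^2\lambda$ is real. The series have correlation $-s/3$ and lag-one autocorrelations $-2/3$ and $2/3$. Yet neither gains from the infinite past of the other.
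\end{example}

Our main example of a marginal is fractional Gaussian noise (fGn), the sequence of unit increments of a standard fBm. With $\nu_H^2=\Gamma(2H+1)\sin\pi H$, its spectral density is
\begin{equation}\label{fgn}
f^H(\lambda)=4\nu_H^2\sin^2(\lambda/2)\sum_{n\in\mathbb Z}|\lambda+2\pi n|^{-1-2H}=|\lambda|^{1-2H}e^{\chi_H(\lambda)} .
\end{equation}
Termwise differentiation shows that $\chi_H$ and its first two derivatives in $H$ are bounded on $[-\pi,\pi]$, locally uniformly in $H\in(0,1)$. The increments of the time-reversible mfBm with correlations $\rho_{jk}$ form the coupling $F_{jk}=\rho_{jk}f^{(H_j+H_k)/2}$.

\section{Guaranteed Gain with a Continuous Record}\label{sec:3}

Let $(B_t)_{t\in\R}$ be a centred $\R^d$-valued process with weakly stationary increments, whose components are standard fBms with exponents $H_j\in(0,1)$. We call it a \emph{reversible coupling of fBms} if $\E[B_sB_t^\top]$ is symmetric for all $s,t$. Neither joint Gaussianity nor joint self-similarity is assumed. We observe $(B_t)_{t\le0}$ and, for a fixed mean horizon $h>0$, forecast
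\begin{equation}\label{T}
T=\frac1h\int_0^\infty e^{-t/h}B_t\,dt .
\end{equation}
As before, $S$ and $\Sigma$ are the covariance matrices of the standardized errors of the optimal univariate and joint forecasts. Define
\[
\alpha_{jk}=\frac\pi2(H_j-H_k),\qquad (P_\circ)_{jk}=\frac{S_{jk}}{\cos\alpha_{jk}},\qquad N_{jk}=S_{jk}\tan\alpha_{jk}.
\]
The maximal correlation of a bivariate mfBm is $\rho_{\max}(H_j,H_k)=\nu_{H_j}\nu_{H_k}/\nu^2_{(H_j+H_k)/2}$.

\begin{theo}\label{th:cont}
For every reversible coupling of fBms, $P_\circ$ is a correlation matrix, and the time-reversible mfBm with $\rho_{jk}=(P_\circ)_{jk}\,\rho_{\max}(H_j,H_k)$ has the same matrix $S$. Assume that $P_\circ$ is nonsingular, and put
\[
K=S^{-1/2}NS^{-1/2},\qquad \Sigma_\circ=S^{1/2}(I+K^2)^{1/2}S^{1/2}.
\]
\begin{enumerate}
\item[(i)] The optimal forecast for this mfBm has standardized error covariance $\Sigma_\circ$. If the same forecast is applied to any reversible coupling with the given $H_j$ and $S$, its standardized error $e$ satisfies
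\begin{equation}\label{equalizer}
\E\big[e^\top\Sigma_\circ^{-1}e\big]=d .
\end{equation}
No forecast, linear or not, has a smaller maximal risk over these couplings. The univariate forecasts have risk $\tr(I+K^2)^{-1/2}$.
\item[(ii)] Every such coupling satisfies
\begin{equation}\label{det}
\frac{\det\Sigma}{\det S}\le\frac{\det P_\circ}{\det S}=\det(I+K^2)^{1/2},
\end{equation}
with equality if and only if it has the covariance function of this mfBm. The bound is below one if and only if $S_{jk}\ne0$ for some pair with $H_j\ne H_k$.
\end{enumerate}
\end{theo}

For $d=2$, with $s=S_{12}$ and $\alpha=\alpha_{12}$, the matrix $K^2$ is a multiple of the identity, and
\begin{equation}\label{biv}
\Sigma_\circ=\sqrt{1-\frac{s^2}{1-s^2}\tan^2\alpha}\;\,S .
\end{equation}
Under the loss $e^\top S^{-1}e$, the mfBm forecast thus multiplies the univariate risk by the square root in \eqref{biv}, for every reversible coupling. The two conditions of BYZ, correlation and unequal exponents, appear as the two factors under the root.

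\begin{remark}
The theorem implies $|s|\le\cos\alpha$, and the factor in \eqref{biv} tends to zero as $|s|\uparrow\cos\alpha$ when $H_1\ne H_2$. The same cosine appears in the maximal correlation of the causal mfBm \citep[Section~3.4]{ACLP}. Note that $s$ is the correlation of the forecast errors, which in general differs from that of the increments.
\end{remark}

\section{Guaranteed Gain with Discrete Observations}\label{sec:4}

In this section all series have unit variance. For $d=2$, let $\mathcal C(\rho)$ be the class of reversible couplings of $f_1,f_2$ with $\cov(X_0^1,X_0^2)=\rho$.

\subsection{Two series with all historical observations}

Put
\[
\theta=\theta_2-\theta_1,\qquad w=\sqrt{f_1f_2},\qquad \tau=\av{\sin^2\theta},\qquad m=\av{w\cos\theta}=\sum_{k\ge0}a_{1,k}a_{2,k}.
\]
We assume that
\begin{equation}\label{A}
\tau>0\quad\text{and}\quad\|w\|<\infty .
\end{equation}
The first condition excludes Example~\ref{ex:2}. It holds whenever $f_1\ne f_2$ and one of $\sqrt{f_1/f_2}$, $\sqrt{f_2/f_1}$ is integrable. Indeed, $\tau=0$ would then make $a_1/a_2$ or $a_2/a_1$ a function in the Hardy space $H^1$ with real boundary values, hence a constant. By \eqref{fgn}, condition \eqref{A} holds for fGn marginals with $H_1\ne H_2$ and $H_1+H_2<3/2$. Define
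\begin{equation}\label{gamma}
\gamma=\frac{\tau}{m^2+\tau\|w\|^2},\qquad q=e^{\ii\theta}\Big(w+\ii\,\frac m\tau\sin\theta\Big).
\end{equation}

\begin{theo}\label{th:two}
Assume \eqref{A}. Correct the univariate forecasts by predicting their standardized errors with
\begin{equation}\label{rule}
\tilde\eps^{\,1}_0=\gamma\rho\sum_{k\ge1}\hat q_k\,\eps^2_{-k},\qquad
\tilde\eps^{\,2}_0=\gamma\rho\sum_{k\ge1}\hat q_{-k}\,\eps^1_{-k}.
\end{equation}
Under every coupling in $\mathcal C(\rho)$, the two relative MSFE reductions of this forecast sum to exactly $\gamma\rho^2$. In particular,
\[
g_1+g_2\ge\gamma\rho^2 .
\]
The constant is best possible: $\rho^{-2}\inf_{\mathcal C(\rho)}(g_1+g_2)\to\gamma$ as $\rho\to0$.
\end{theo}

The forecast \eqref{rule} uses the two marginal spectra and the number $\rho$. Unlike an unrestricted vector autoregression, it requires no lagged cross-covariance.

\begin{remark}\label{rem:irr}
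Volatility data need not be reversible \citep{DGP}. For an arbitrary coupling with correlation $\rho$, the proof shows that the reductions achieved by \eqref{rule} sum to
\[
\gamma\rho^2+2\gamma\rho\,\frac m\tau\,\av{\im P_{12}\,\sin\theta}.
\]
Irreversibility therefore affects this forecast through a single linear functional of the cross-spectrum.
\end{remark}

\subsection{Two series with a finite window}

Suppose that both the univariate and the joint forecasts use only $X_{-1},\dots,X_{-p}$, and denote the gains by $g_j^{(p)}$. Let $v_j\in\R^p$ contain the autocorrelations of $X^j$ at lags $1,\dots,p$, and let $\Omega_j$ be the covariance matrix of $(X^j_{-1},\dots,X^j_{-p})$. Write the standardized univariate error as $\sum_{l=0}^p\phi_{j,l}X^j_{-l}$. Define the $p\times p$ matrix $J_j$ by
\[
(J_jy)_k=\sum_{l=0}^p\phi_{j,l}\,y_{|k-l|},\qquad 1\le k\le p,\quad\text{with } y_0=0 .
\]

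\begin{prop}\label{pr:window}
The matrices $J_1,J_2$ are invertible. Let $V_1=J_1^{-1}\Omega_2J_1^{-\top}$ and $V_2=J_2^{-1}\Omega_1J_2^{-\top}$. Every coupling in $\mathcal C(\rho)$ satisfies
\[
g_1^{(p)}+g_2^{(p)}\ge\rho^2\,(v_1-v_2)^\top(V_1+V_2)^{-1}(v_1-v_2),
\]
and the constant multiplying $\rho^2$ is best possible as $\rho\to0$. Moreover, $g_j^{(p)}=0$ if and only if the cross-covariances at lags $1,\dots,p$ equal $\rho v_j$.
\end{prop}

With a finite window there are no exceptions like Example~\ref{ex:2}. A gain is forced as soon as $\rho\ne0$ and the autocorrelations differ at some lag within the window. For mfBm, the lag-one cross-covariance is $\rho(2^{H_1+H_2-1}-1)$, while the first entry of $\rho v_j$ is $\rho(2^{2H_j-1}-1)$. Hence both components gain for every window when $\rho\ne0$ and $H_1\ne H_2$. For one-step forecasts, this is the converse of Proposition~B.1 in BYZ.

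\subsection{Which series receives the gain?}

The preceding bounds concern the sum of the gains. A forecaster who cares about only one series is guaranteed far less.

\begin{theo}\label{th:who}
Let the marginals be fGn with $0<H_2<H_1\le1/2$. For all sufficiently small $|\rho|>0$,
\[
\inf_{\mathcal C(\rho)}g_2=0\qquad\text{and}\qquad\inf_{\mathcal C(\rho)}g_1\asymp|\rho|^{1/(H_1-H_2)},
\]
with constants depending only on $H_1$ and $H_2$.
\end{theo}

The exponent exceeds two. By Theorem~\ref{th:two}, a coupling that nearly removes the gain of one series must leave a gain of order at least $\rho^2$ to the other.

\subsection{Many series}

We begin with a counterpart of \eqref{det} for arbitrary marginals. We do not claim that it is sharp.

\begin{prop}\label{pr:det}
Consider a reversible coupling with $S$ nonsingular, and let $\Lambda_{jk}=(S^{-1})_{jk}\cos(\theta_j-\theta_k)$. Then
\[
\frac{\det\Sigma}{\det S}\le\exp\big(-\av{\log\det(S\Lambda)}\big).
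\]
The bound is below one unless $(S^{-1})_{jk}\sin(\theta_j-\theta_k)=0$ almost everywhere for all $j,k$.
\end{prop}

Sharp results are available when the marginals are fGn with close exponents. Fix $H\in(0,1)$, a vector $x\in\R^d$ and a nonsingular correlation matrix $R$. Let $\mathcal C_\delta(R)$ be the class of reversible couplings of fGn with
\[
H_j=H+\delta x_j\qquad\text{and}\qquad\cov(X_0)=R .
\]
For small $\delta$, it contains the increments of the time-reversible mfBm with correlation matrix $R$.

At horizon $n$ the target is $X_0+\dots+X_{n-1}$, the change in the level over $n$ periods. Let $E_n$ be the covariance matrix of the standardized univariate errors minus that of the standardized optimal joint errors, both based on the infinite past. For a positive definite weight matrix $W$ and an integer $h\ge1$, the total gain is
\[
G=\sum_{n=1}^h\tr(WE_n).
\]
The choice $W=I$ sums the relative MSFE reductions, and $W=R^{-1}$ gives the Mahalanobis loss.

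Let $u_k$ be the Fourier coefficients of $\partial_H\log f^H$, and let $a^H_k$ be the Wold coefficients of $f^H$. Let $(\beta_{n,l})_{0\le l<n}$ be the unit vector proportional to $(a^H_0+\dots+a^H_{n-1-l})_{0\le l<n}$. Put
\[
\kappa_n=\sum_{k\ge1}\Big(\sum_{l=0}^{n-1}\beta_{n,l}\,u_{k+l}\Big)^2,\qquad \kappa=\kappa_1+\dots+\kappa_h .
\]
Here $\kappa_1=\sum_{k\ge1}u_k^2>0$ is the Fisher information for $H$ in univariate fGn with unknown scale. Finally, with $D=\diag(x)$, define
\[
\mathcal Y=\{Y\in\R^{d\times d}:\ Y^\top-Y=DR-RD,\ \ Y_{jj}=0\text{ for all }j\},\qquad Y_\circ=\tfrac12(RD-DR).
\]
The matrix $Y_\circ$ is the only antisymmetric element of $\mathcal Y$.

\begin{theo}\label{th:local}
As $\delta\to0$, with all other quantities fixed,
\[
\delta^{-2}\inf_{\mathcal C_\delta(R)}G\ \longrightarrow\ \kappa\,Q,\qquad Q=\min_{Y\in\mathcal Y}\tr(WYR^{-1}Y^\top).
\]
For the mfBm, $\delta^{-2}E_n\to\kappa_nY_\circ R^{-1}Y_\circ^\top$. Hence $\delta^{-2}G\to\kappa\,Q_\circ$, where $Q_\circ=\tr(WY_\circ R^{-1}Y_\circ^\top)$.
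\end{theo}

\begin{cor}\label{cor}
\begin{enumerate}
\item[(i)] If $W=R^{-1}$, then $Q=Q_\circ=\frac12\{\tr(DR^{-1}DR)-\tr D^2\}$ for every $d$ and $R$.
\item[(ii)] If $W=I$ and all off-diagonal entries of $R$ equal $\rho$, then
\[
Q=\frac{d\rho^2}{(1-\rho)(2+d\rho)}\sum_{j=1}^d(x_j-\bar x)^2,\qquad
Q_\circ=\Big(1+\frac{d(d-2)\rho^2}{4\{1+(d-1)\rho\}}\Big)Q,
\]
where $\bar x$ is the mean of the $x_j$. In particular, $Q=Q_\circ$ when $d=2$.
\end{enumerate}
\end{cor}

For two assets, the whole leading-order gain of mfBm is thus a consequence of reversibility. For $\rho>0$ and large $d$, the guaranteed coefficient $Q/d$ per asset is approximately $\rho/(1-\rho)$ times the cross-sectional variance of $x$. This is a fraction of about $4/(d\rho)$ of the mfBm value. In this comparison $\delta$ tends to zero first.

\begin{remark}
The infimum of $G$ can be guaranteed by one forecast, up to any prescribed tolerance. The class $\mathcal C_\delta(R)$ is convex, and it is compact under pointwise convergence of covariances. The gain of a finite-order linear forecast is continuous and affine in the covariances, and concave in the coefficients. The minimax theorem of \citet{Fan} therefore allows the supremum over forecasts and the infimum over couplings to be interchanged.
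\end{remark}

\section{Numerical Illustration}\label{sec:5}

Take $H_1=0.1$ and $H_2=0.4$, as in the simulations of BYZ. In the setting of Section~\ref{sec:3}, reversibility requires $|s|\le\cos(0.15\pi)\approx0.891$. Formula \eqref{biv} guarantees a risk reduction of $2.5\%$ at $s=0.4$ and of $13.4\%$ at $s=0.7$.

The mfBm expansion in Theorem~\ref{th:local} can be compared with the third forecasting experiment of BYZ. There the first component has correlation $0.4$ with each of $k=1,2,3$ mutually uncorrelated components, which share one exponent. The expansion makes its gain proportional to $0.16k/(1-0.16k)$. The theoretical one-step errors reported by BYZ correspond to gains of $1.9\%$, $4.8\%$ and $9.7\%$. The implied proportionality constants are $0.100$, $0.101$ and $0.105$, although the exponents differ by $0.3$.

At $\rho=0.35$, a typical value among their Dow Jones estimates, Corollary~\ref{cor} gives $Q/Q_\circ=1$, $0.84$ and $0.30$ for $d=2$, $5$ and $30$. To leading order, reversibility secures most of the mfBm gain for five equicorrelated stocks, and less than a third of it for thirty.

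\section{Conclusion}\label{sec:6}

The gain that BYZ derive from mfBm is an instance of a general consequence of time-reversibility. In the continuous-record problem of Section~\ref{sec:3}, mfBm is exactly the least favourable reversible model, and its forecast is minimax. With discrete data and close exponents, it is least favourable to leading order under Mahalanobis loss, and under summed MSFE for two series. For larger equicorrelated panels, Corollary~\ref{cor} separates the guaranteed part of its MSFE gain from the part that depends on the model.

Three problems remain: (1) a closed form for the minimum of $g_1+g_2$ at a fixed, large correlation; (2) an expansion in which $d$ grows as the exponents approach each other; (3) the cost of estimating the marginals and the correlations, which we have treated as known.

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proofs of Theorems}

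\subsection{Proof of Theorem~\ref{th:cont}}

Replacing $B^j_t$ by $h^{-H_j}B^j_{ht}$ preserves the class of reversible couplings, the law of each mfBm, and the standardized errors. We may therefore take $h=1$.

\emph{Step 1: reduction to a stationary sequence.} We use the classical passage from the half-plane to the disc \citep[Chapter~XII]{Doob}. The spectral representation of $B$ is
\[
B_t=\int_\R\frac{e^{\ii t\omega}-1}{\ii\omega}\,Z(d\omega),\qquad \E[Z(d\omega)Z(d\omega)^*]=F^c(\omega)\frac{d\omega}{2\pi},
\]
with $F^c_{jj}=\nu_{H_j}^2|\omega|^{1-2H_j}$. The off-diagonal spectral measures have densities because the diagonal ones do. Reversibility means that $F^c$ is real. The time-reversible mfBm is the Gaussian case in which the coherency of $F^c$ is the constant matrix with entries $\rho_{jk}/\rho_{\max}(H_j,H_k)$. It exists whenever that matrix is positive semidefinite \citep[Propositions~5 and~9]{ACLP}.

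Substitute $\omega=\tan(\lambda/2)$, so that $z=(1-\ii\omega)/(1+\ii\omega)$, and set
\[
X_n=\int_\R\frac{z^{-n}}{1-\ii\omega}\,Z(d\omega),\qquad n\in\mathbb Z .
\]
This is a real stationary sequence with spectral density $\frac12F^c(\tan(\lambda/2))$, and $X_0=T$.

For each $j$, the variables $X^j_{-1},\dots,X^j_{-n}$ have the same span as $\int(1+\ii\omega)^{-l}Z^j(d\omega)$, $1\le l\le n$. Also,
\[
\int_0^\infty\frac{t^{n-1}e^{-t}}{(n-1)!}\,B^j_{-t}\,dt=-\sum_{l=1}^n\int_\R(1+\ii\omega)^{-l}Z^j(d\omega).
\]
If $\zeta$ is orthogonal to all these variables, the continuous, polynomially bounded function $t\mapsto\E[\zeta B^j_{-t}]$ is orthogonal to all polynomials in $L^2(e^{-t}dt)$. It then vanishes, by completeness of the Laguerre polynomials. Thus $(X^j_n)_{n<0}$ and $(B^j_t)_{t\le0}$ have the same closed span, and $S,\Sigma$ are the matrices of Section~\ref{sec:2} for $X$.

\emph{Step 2: the mean coherency.} Let $\xi(z)=\log\{(1-z)/(1+z)\}$. In the unit disc $|\im\xi|<\pi/2$, and on the circle $\im\xi=\frac\pi2\sgn\lambda$. The outer factor $a_j$ is a positive multiple of $e^{(1/2-H_j)\xi}$. Hence \eqref{C} becomes
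\[
C_{jk}=P_{jk}\,e^{\ii\alpha_{jk}\sgn\lambda}.
\]
Since $P$ is real and even, $S_{jk}=\av{P_{jk}}\cos\alpha_{jk}$. That is,
\begin{equation}\label{meanP}
\av{P}=P_\circ .
\end{equation}
So $P_\circ$ is a correlation matrix. For the mfBm with coherency $P_\circ$, the matrix $C$ equals $C_\circ=S+\ii\sgn(\lambda)N$, whose mean is $S$.

\emph{Step 3: the mfBm forecast.} We factorize $C_\circ$ with a matrix power, the standard device for a piecewise constant symbol. At each $\lambda$, $C_\circ$ is unitarily equivalent to $P_\circ$. Thus $S$ and $I\pm\ii K$ are positive definite, and the real antisymmetric matrix $K$ has norm below one.

Define $A=\pi^{-1}\arctan K$ by its power series. Then $A$ is real and antisymmetric, and
\[
e^{\pm\ii\pi A}=(I\pm\ii K)(I+K^2)^{-1/2}.
\]
Put $M=S^{1/2}(I+K^2)^{1/4}$ and $\Phi(z)=Me^{\xi(z)A}$. The matrix $e^{(\re\xi)A}$ is orthogonal and $\im\xi$ is bounded. Hence $\Phi$ and $\Phi^{-1}$ are bounded and analytic in the disc. Their Taylor coefficients are real, $\Phi(0)=M$, and on the circle
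\[
\Phi\Phi^*=Me^{\ii\pi\sgn(\lambda)A}M^\top=S^{1/2}\{I+\ii\sgn(\lambda)K\}S^{1/2}=C_\circ .
\]
Under the mfBm, $\Phi^{-1}(L)\eps$ is therefore standard white noise with the same past as $\eps$. The optimal standardized error is
\[
e=\Psi(L)\eps_0,\qquad\Psi=M\Phi^{-1},
\]
and its covariance is $MM^\top=\Sigma_\circ$. Since $\tr A=0$, we also have $\det\Sigma_\circ=|\det\Phi|^2=\det P_\circ$.

\emph{Step 4: the risk under another coupling.} Every coupling has $C\le dI$. So the series $\Psi(L)\eps_0$ converges in mean square, and it is a forecast error because $\Psi(0)=I$. We have $\Psi^*\Sigma_\circ^{-1}\Psi=C_\circ^{-1}$. The same diagonal unitary matrix conjugates $P$ to $C$ and $P_\circ$ to $C_\circ$. By \eqref{meanP},
\[
\E[e^\top\Sigma_\circ^{-1}e]=\av{\tr(C_\circ^{-1}C)}=\tr(P_\circ^{-1}\av{P})=d .
\]
Under the Gaussian mfBm no forecast has risk below $d$. The univariate risk is $\tr(\Sigma_\circ^{-1}S)=\tr(I+K^2)^{-1/2}$. This proves (i).

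Since $\Sigma\le\cov(e)$, the arithmetic--geometric mean inequality gives
\[
\det(\Sigma_\circ^{-1}\Sigma)^{1/d}\le d^{-1}\tr(\Sigma_\circ^{-1}\Sigma)\le d^{-1}\tr\{\Sigma_\circ^{-1}\cov(e)\}=1,
\]
which is \eqref{det}. Equality forces $\Sigma=\cov(e)=\Sigma_\circ$. In that case $\Psi(L)\eps$ is the joint innovation sequence, so it is white and $\Psi C\Psi^*=MM^\top$. Hence $C=C_\circ$ and $P=P_\circ$ almost everywhere. Conversely, equality holds for the mfBm by Step~3. Finally, $I+K^2=I-K^\top K$ has determinant one only if $N=0$. \qed

\subsection{Proof of Theorem~\ref{th:two}}

For $d=2$ write $c=C_{12}=P_{12}e^{\ii\theta}$, so that $\hat c_k=\cov(\eps^1_0,\eps^2_{-k})$.

\begin{lem}\label{lem}
We have $g_1\ge\|c_+\|^2$. If $\|c\|_\infty<1$, then also $g_1\le\|c_+\|^2/(1-\|c\|_\infty^2)$. The same bounds hold for $g_2$ with $c_-$ in place of $c_+$.
\end{lem}

\begin{proof}
The gain $g_1$ is the squared norm of the projection of $\eps_0^1$ on the joint past. Projecting only on the orthonormal family $(\eps^2_{-k})_{k\ge1}$ gives the lower bound.

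For the upper bound, let $\zeta=u(L)\eps^1_0+v(L)\eps^2_0$, where $u,v$ are real polynomials without constant term. Such variables are dense in the joint past. They satisfy $|\cov(\eps^1_0,\zeta)|\le\|v\|\,\|c_+\|$ and
\[
\var\zeta=\av{|u|^2+|v|^2+2\re(uc\bar v)}\ge(1-\|c\|_\infty^2)\|v\|^2 .
\]
Maximizing $\cov(\eps^1_0,\zeta)^2/\var\zeta$ gives the claim. Exchanging the components gives the bounds for $g_2$.
\end{proof}

Since $w$ is even and $\theta$ is odd, $q$ has real Fourier coefficients. By \eqref{gamma},
\[
\hat q_0=m-\frac m\tau\av{\sin^2\theta}=0,\qquad\|q\|^2=\|w\|^2+\frac{m^2}\tau=\frac1\gamma .
\]
Any coupling with correlation $\rho$ has $\av{w\re P_{12}}=\rho$. Parseval's identity gives
\begin{equation}\label{key}
\sum_{k\ne0}\hat q_k\hat c_k=\re\av{c\bar q}=\rho+\frac m\tau\av{\im P_{12}\,\sin\theta}.
\end{equation}
Each $\eps^j$ is white, so
\[
\sum_{j=1}^2\E(\eps^j_0-\tilde\eps^{\,j}_0)^2=2-2\gamma\rho\sum_{k\ne0}\hat q_k\hat c_k+\gamma^2\rho^2\|q\|^2 .
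\]
Together with \eqref{key}, this proves Remark~\ref{rem:irr}. For a reversible coupling $\im P_{12}=0$, and the right-hand side equals $2-\gamma\rho^2$.

For sharpness, let $\psi=w+(m/\tau)\cos\theta$. Then $\av{\psi w}=1/\gamma$ and $\psi e^{\ii\theta}=q+m/\tau$. Let $\psi_n$ be $\psi$ truncated to $[-n,n]$. For large $n$ and then small $\rho$, the coherency $P_{12}=\rho\psi_n/\av{\psi_nw}$ defines a coupling in $\mathcal C(\rho)$. Lemma~\ref{lem} yields
\[
\limsup_{\rho\to0}\ \rho^{-2}\inf_{\mathcal C(\rho)}(g_1+g_2)\le\frac{\|\psi_ne^{\ii\theta}-\av{\psi_ne^{\ii\theta}}\|^2}{\av{\psi_nw}^2}.
\]
As $n\to\infty$, the right-hand side tends to $\gamma^2\|q\|^2=\gamma$. \qed

\subsection{Proof of Theorem~\ref{th:who}}

Let $\delta=H_1-H_2\in(0,1/2)$ and $b=a_1/a_2$. By \eqref{fgn}, $|b|\asymp|\lambda|^{-\delta}$. Since $b$ is outer, $b$ lies in the Hardy space $H^2$ and $1/b$ lies in $H^\infty$.

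\emph{The rougher series.} For small $\rho$, the choice $F_{12}=\rho f_2$ gives $c=\rho/b$ with $\|c\|_\infty<1$. It defines a coupling in $\mathcal C(\rho)$ with $c_-=0$. By Lemma~\ref{lem}, $g_2=0$.

\emph{Lower bound for the smoother series.} Take any coupling in $\mathcal C(\rho)$ and put $t=F_{12}/f_1$. Then $c=t\bar b$, so $t$ is real and $|tb|\le1$. In the decomposition
\[
t=c_+/\bar b+(c-c_+)/\bar b,
\]
the second term has no Fourier coefficients of positive index. Hence $t_+=(c_+/\bar b)_+$.

The map $u\mapsto u_+$ is bounded on $L^2(|\lambda|^{\eta}d\lambda)$ for $|\eta|<1$ \citep{HS}, and hence on $L^2(|b|^2d\lambda)$. Let $M$ be its norm on the latter space. Since $t$ is real, $t-\hat t_0=t_++\overline{t_+}$. Therefore
\begin{equation}\label{weighted}
\|(t-\hat t_0)b\|\le2M\|c_+\|\le2M\sqrt{g_1}.
\end{equation}
As $f_1=|b|w$ and $\av{f_1}=1$, it follows that
\[
|\rho-\hat t_0|=|\av{(t-\hat t_0)f_1}|\le2M\|w\|\sqrt{g_1}.
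\]

If $|\hat t_0|<|\rho|/2$, then $g_1$ is at least a constant times $\rho^2$, and $\rho^2\ge|\rho|^{1/\delta}$. If $|\hat t_0|\ge|\rho|/2$, then $|(t-\hat t_0)b|\ge2-1=1$ on the set $\{|b|\ge4/|\rho|\}$. This set has measure $\asymp|\rho|^{1/\delta}$, and \eqref{weighted} gives the lower bound.

\emph{Upper bound for the smoother series.} Let $\mathcal A=\{|b|>1/(4|\rho|)\}$, and take
\[
F_{12}=t_*f_1\one_{\mathcal A^c},\qquad t_*=\rho/\av{f_1\one_{\mathcal A^c}}.
\]
For small $\rho$ we have $|t_*|\le2|\rho|$, and so $\|c\|_\infty\le1/2$. This is a coupling in $\mathcal C(\rho)$. Since $c=t_*\bar b-t_*\bar b\one_{\mathcal A}$ and $(\bar b)_+=0$, Lemma~\ref{lem} gives
\[
g_1\le\tfrac43t_*^2\av{|b|^2\one_{\mathcal A}}\asymp\rho^2|\rho|^{(1-2\delta)/\delta}=|\rho|^{1/\delta}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:local}}

\emph{Preliminaries.} By \eqref{fgn}, the map $H\mapsto\log f^H$ is differentiable in $L^2$. Hence
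\[
\frac{\ii(\theta_j-\theta_k)}{\delta}\longrightarrow\frac{x_j-x_k}2\sum_{l\ge1}u_l(z^l-\bar z^l)\qquad\text{in }L^2 .
\]
The inequality $|e^{\ii y}-1|\le|y|$ and uniform integrability give, for each fixed real $r$,
\begin{equation}\label{phase}
\frac{e^{\ii r(\theta_j-\theta_k)}-1}{\delta}\longrightarrow\frac{r(x_j-x_k)}2\sum_{l\ge1}u_l(z^l-\bar z^l)\qquad\text{in }L^2 .
\end{equation}
Also, each $a_j$ converges in $L^2$ to the outer factor of $f^H$, because the moduli converge in $L^2$ and the phases converge in measure.

The standardized univariate error at horizon $n$ is $\sum_{l=0}^{n-1}\mathsf B_{n,l}\eps_l$, with diagonal matrices $\mathsf B_{n,l}\to\beta_{n,l}I$. The matrix $E_n$ is the covariance of its projection on the joint past. Its covariance with $\eps_{-k}$, for $k\ge1$, is
\begin{equation}\label{Z}
Z_{n,k}=\sum_{l=0}^{n-1}\mathsf B_{n,l}\,\hat C_{k+l}.
\end{equation}

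\emph{Upper bound.} Let $Y\in\mathcal Y$ attain $Q$. Then $Y=Y_\circ+V$, where $V$ is symmetric with zero diagonal. Fix an integer $p$ and take
\[
P=P^\delta+\delta V\sum_{l=1}^pu_l(z^l+\bar z^l),
\]
where the constant symmetric matrix $P^\delta$ is determined by $\av{P_{jk}\sqrt{f_jf_k}}=R_{jk}$. It has unit diagonal. Since $\av{\sqrt{f_jf_k}}\to1$, we have $P\to R$ uniformly. So $P$ defines a coupling in $\mathcal C_\delta(R)$ for small $\delta$. By \eqref{C} and \eqref{phase} with $r=-1$,
\begin{equation}\label{coef}
\big(\hat C_l/\delta\big)_{l\ge1}\longrightarrow\big(u_l(Y_\circ+V\one_{l\le p})\big)_{l\ge1}\qquad\text{in }\ell^2 .
\end{equation}

Let $\mathcal T$ be the covariance operator of $(\eps_{-k})_{k\ge1}$ on $\ell^2$, and let $\mathcal Z_n=(Z_{n,1},Z_{n,2},\dots)$. The operator $\mathcal T$ is bounded and uniformly positive definite, because $C$ has the same eigenvalues as $P$. Thus $E_n=\mathcal Z_n\mathcal T^{-1}\mathcal Z_n^\top$.

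Since $C\to R$ boundedly and in measure, $\mathcal T$ converges strongly to the block diagonal operator with blocks $R$. The inverses are uniformly bounded, so they also converge strongly. By \eqref{Z} and \eqref{coef},
\[
\delta^{-2}E_n\longrightarrow\sum_{k\ge1}Z^0_{n,k}R^{-1}(Z^0_{n,k})^\top,\qquad Z^0_{n,k}=\sum_{l=0}^{n-1}\beta_{n,l}\,u_{k+l}(Y_\circ+V\one_{k+l\le p}).
\]
As $p\to\infty$ this limit tends to $\kappa_nYR^{-1}Y^\top$. Hence $\limsup\delta^{-2}\inf G\le\kappa Q$.

\emph{The mfBm.} Here $P_{jk}=R_{jk}f^{(H_j+H_k)/2}/\sqrt{f_jf_k}$. The powers of $|\lambda|$ in \eqref{fgn} cancel, and the second difference of $\chi_H$ is $O(\delta^2)$. So $P=R+O(\delta^2)$ uniformly, and the preceding argument applies with $V=0$.

\emph{Lower bound.} Choose a sequence $\delta\to0$ and couplings along which $\delta^{-2}G$ tends to $\liminf\delta^{-2}\inf G$, which is finite. As $W$ is positive definite, every $g_j$ is $O(\delta^2)$. Projecting $\eps^j_0$ on the past of $\eps^k$ shows that $\sum_{l\ge1}(\hat C_l)_{jk}^2\le g_j$. Since $\hat C_{-l}=\hat C_l^\top$, we obtain $\|C_{jk}-S_{jk}\|=O(\delta)$.

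Now $R_{jk}=\av{a_j\bar a_kC_{jk}}$, where $a_j\bar a_k\to f^H$ in $L^1$ and $|C_{jk}|\le1$. It follows that $S\to R$, and so $C\to R$ boundedly and in measure.

Pass to a subsequence on which $\hat C_l/\delta\to Y_l$ for every $l\ge1$. Each $Y_l$ has zero diagonal, since $C_{jj}=1$. Reversibility means $P_{jk}=P_{kj}$, which by \eqref{C} reads
\[
C_{kj}-C_{jk}=C_{jk}\big(e^{2\ii(\theta_j-\theta_k)}-1\big).
\]
Dividing by $\delta$ and using \eqref{phase} gives $Y_l^\top-Y_l=u_l(DR-RD)$.

By \eqref{Z}, $Z_{n,k}/\delta$ converges to $Z^1_{n,k}=\sum_l\beta_{n,l}Y_{k+l}$. Put $\mu_{n,k}=\sum_l\beta_{n,l}u_{k+l}$. If $\mu_{n,k}\ne0$, then $Z^1_{n,k}/\mu_{n,k}\in\mathcal Y$. In all cases, therefore,
\[
\tr\{WZ^1_{n,k}R^{-1}(Z^1_{n,k})^\top\}\ge\mu_{n,k}^2\,Q .
\]
Project only on $\eps_{-1},\dots,\eps_{-p}$. Their covariance matrix converges to the block diagonal matrix with blocks $R$, so
\[
\liminf\delta^{-2}\tr(WE_n)\ge Q\sum_{k=1}^p\mu_{n,k}^2 .
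\]
Letting $p\to\infty$ and summing over $n$ completes the proof. \qed

\section{Proofs of Propositions and the Corollary}

\subsection{Proof of Proposition~\ref{pr:window}}

Suppose that $J_jy=0$. For small $t$, the sequence $(1,v_j+ty)$ has a positive definite Toeplitz matrix, and it has the same Yule--Walker coefficients as $(1,v_j)$. The stationary autoregression fitted to a positive definite sequence reproduces that sequence up to lag $p$ \citep[Section~8.1]{BD}. Its autocorrelations depend only on its coefficients. Hence $v_j+ty=v_j$, and $J_j$ is invertible.

Now let $y\in\R^p$ contain the cross-covariances at lags $1,\dots,p$. By reversibility and the Yule--Walker equations, the covariances of the standardized univariate error of series~1 with $X^2_{-1},\dots,X^2_{-p}$ form the vector $J_1(y-\rho v_1)$. That error is uncorrelated with $X^1_{-1},\dots,X^1_{-p}$. Thus $g_1^{(p)}=0$ if and only if $y=\rho v_1$, and likewise for series~2.

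Projecting each error on the window of the other series gives
\begin{equation}\label{win}
g_j^{(p)}\ge(y-\rho v_j)^\top V_j^{-1}(y-\rho v_j),\qquad j=1,2 .
\end{equation}
The sum of the right-hand sides has minimum $\rho^2(v_1-v_2)^\top(V_1+V_2)^{-1}(v_1-v_2)$ over $y$. The minimizer has the form $\rho y^*$, with $y^*$ independent of $\rho$.

Since $w>0$ almost everywhere, the integrable functions $w\cos k\lambda$, $0\le k\le p$, are linearly independent. So there is a bounded, real, even function $r$ with $\av{rw}=1$ and $\av{rw\cos k\lambda}=y^*_k$ for $1\le k\le p$. For small $\rho$, the coherency $P_{12}=\rho r$ defines a coupling in $\mathcal C(\rho)$ with $y=\rho y^*$. For polynomials $u,v$ it satisfies
\[
\var\{u(L)X^1_0+v(L)X^2_0\}\ge(1-\rho^2\|r\|_\infty^2)\var\{v(L)X^2_0\},
\]
and symmetrically. As in Lemma~\ref{lem}, $g_j^{(p)}$ is then at most the right-hand side of \eqref{win} divided by $1-\rho^2\|r\|_\infty^2$. Let $\rho\to0$. \qed

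\subsection{Proof of Proposition~\ref{pr:det}}

Let $U=\diag(e^{-\ii\theta_j})$, so that $C=UPU^*$. The matrix $\Lambda=\re(U^*S^{-1}U)$ is positive definite. Since $P$ is real and symmetric,
\[
\av{\tr(\Lambda P)}=\av{\tr(S^{-1}C)}=d .
\]
The formula of \citet{WM} states that $\log\det\Sigma=\av{\log\det C}$, where both sides may be $-\infty$. We have $\det C=\det P$ and $\log\det(\Lambda P)\le\tr(\Lambda P)-d$. Hence $\log\det\Sigma\le-\av{\log\det\Lambda}$, which is the asserted bound.

The matrix $\Lambda$ is the average of $U^*S^{-1}U$ and its complex conjugate. By strict concavity of $\log\det$, we get $\det(S\Lambda)\ge1$, with equality only where $U^*S^{-1}U$ is real. \qed

\subsection{Proof of Corollary~\ref{cor}}

(i) Symmetric and antisymmetric matrices are orthogonal for the inner product $\tr(R^{-1}Y_1R^{-1}Y_2^\top)$. All elements of $\mathcal Y$ have antisymmetric part $Y_\circ$, so $Y_\circ$ is the minimizer. Expanding $\tr(R^{-1}Y_\circ R^{-1}Y_\circ^\top)$ gives the stated value.

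(ii) Adding a constant to $x$ does not change $\mathcal Y$, so assume $\bar x=0$. Let $\one$ be the vector of ones and $\Pi=\one x^\top-x\one^\top$. Then $Y_\circ=\rho\Pi/2$ and $\tr(\Pi\Pi^\top)=2d|x|^2$. Consider
\[
Y=a(\Pi+d\rho D)R,\qquad a=\frac{\rho}{(1-\rho)(2+d\rho)}.
\]
We have $Rx=(1-\rho)x$, $R\one=\{1+(d-1)\rho\}\one$ and $DR=(1-\rho)D+\rho x\one^\top$. Therefore
\[
Y=\frac{\rho}{2+d\rho}\big\{\one x^\top-(1+d\rho)x\one^\top+d\rho D\big\}.
\]
This matrix has zero diagonal and antisymmetric part $\rho\Pi/2$, so it lies in $\mathcal Y$.

Since $YR^{-1}$ is the sum of an antisymmetric and a diagonal matrix, $\tr(YR^{-1}V)=0$ for every symmetric $V$ with zero diagonal. This is the first-order condition of the convex problem defining $Q$. Hence
\[
Q=a\tr\{(\Pi+d\rho D)Y^\top\}=a\tr(\Pi Y_\circ^\top)=a\rho d|x|^2 .
\]
Finally,
\[
Q_\circ=\frac{\rho^2}4\tr(\Pi R^{-1}\Pi^\top)=\frac{d\rho^2|x|^2}4\Big(\frac1{1-\rho}+\frac1{1+(d-1)\rho}\Big).
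\]
The stated relation between $Q_\circ$ and $Q$ follows from the identity
\[
(2+d\rho)\{2+(d-2)\rho\}=4\{1+(d-1)\rho\}+d(d-2)\rho^2 .
\]
This completes the proof. \qed

\end{document}
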